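\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\bSigma{\mathbf{\Sigma}}
\def\bX{\mathbf{X}}
\def\bB{\mathbf{B}}
\def\blb{\mathbf{b}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}

\begin{document}
\title{Counting pivotal variables that cannot be located:\\ a moment-based approach and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Zhao and Zhu (2014) call a variable pivotal when its row of the covariance matrix has a large mean square, and they count such variables by locating them. For Gaussian data, we study the count when the rows are too weak for any method to locate them. Away from critical scalings, the minimax relative error converges to an explicit constant given by polynomial approximation. This holds for general covariance matrices under a condition on the signal strength, and for sparse factor models with boundedly many factors and negligible non-pivotal rows. A construction with many weak factors shows that the condition on the signal cannot be dropped.

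For example, let a constant fraction of the rows have mean square of order $n^{-\gamma}$, let the others have mean square at most $1/p$, and let $p$ be superpolynomial in $n$ with $\log p=n^{o(1)}$. The theory of Zhao, Zhao and Zhu needs $\gamma<1/4$. Locating is impossible for $\gamma>2$. Yet the count has a ratio-consistent estimate for every $\gamma>2$ in the factor model, and for $2<\gamma<4$ over general matrices. Over general matrices it has none for $\gamma>5$. The range $4\le\gamma\le5$ is left open.
\end{abstract}

\section{Introduction}

Let $\bX_1,\dots,\bX_n\in R^p$ be independent observations from the factor model
\begin{equation}
\bX_t=\bB\mathbf f_t+\mathbf u_t ,
\end{equation}
with covariance matrix $\bSigma=(\sigma_{ij})=\bB\bB^T+\bSigma_u$. If only some variables load on the factors, then only their rows of $\bSigma$ are dense. Zhao, Zhao and Zhu (2014) measure row $i$ by
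$$r_i=p^{-1}\sum_{j=1}^p\sigma_{ij}^2,$$
which we call its \emph{energy}. They assume that $r_i$ is within a fixed factor $\kappa$ of a level $c$ on a set $J$ of \emph{pivotal variables}, and is of smaller order elsewhere. For a general covariance matrix, their ridge ratio criterion recovers both $J$ and $s_0=|J|$, provided, among other conditions, that $c$ is at least of order $\{(\log p)^5/n\}^{1/4}$. The number $s_0$ is the dimension of the model that remains after screening. Also, $\log s_0/\log p$ is the factor strength of Bailey, Kapetanios and Pesaran (2021). We ask how small $c$ can be before $s_0$ can no longer be estimated.

Methods for hubs and pervasive units, such as those of Hero and Rajaratnam (2012) and Kapetanios, Pesaran and Reese (2021), also proceed by selecting variables. For normal means, however, counting is known to be easier than selecting; see Cai, Jin and Low (2007), Carpentier and Verzelen (2019) and Brennan, Korlakai Vinayak and Jamieson (2020). The last paper gives matching bounds for the weight of a two-point mixture with a small shift. Jeng (2021) estimates the proportion of nonzero means under dependent noise. Our problem differs in that the dependence is unknown and is itself the signal. The correlations that make a variable pivotal also prevent the errors of different rows from averaging out.

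We borrow two ideas. The first is to estimate a distribution through unbiased estimates of its moments, as Kong and Valiant (2017) do for the spectrum of $\bSigma$. The second is the duality between polynomial approximation and moment matching, due to Lepski, Nemirovski and Spokoiny (1999) and developed by Cai and Low (2011) and Wu and Yang (2019). With one observed factor and independent errors our problem is one about normal means, and the proof of Theorem~\ref{lower} reduces to their method. To these ideas we add three things: a variance bound for the moments of the energies that holds for every $\bSigma$; a pruning step that removes the variables responsible for correlated errors; and a construction in which many weak factors hide the higher moments from every estimator.

Section~2 treats general covariance matrices. It shows that $J$ cannot be located in our regime and gives conditions under which the limiting minimax error for $s_0$ is found exactly. Section~3 treats the factor model, where a large $p$ compensates for extremely small loadings. Section~4 shows that this compensation stops at a polynomial signal level when the number of factors is unrestricted and $\log p=o(n)$. Section~5 discusses non-Gaussian data. All proofs are in the Appendix.

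As to notation, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a density or signed measure, $\|\cdot\|_1$ is the $L^1$ or total variation norm. Limits are taken as $n\to\infty$, and $p$, $c$ and the parameters $\pi,\delta$ below depend on $n$. The letter $C$ denotes a positive constant that does not depend on $n$ or $\bSigma$ and may change from line to line.

\section{The number of pivotal variables in a high dimensional covariance matrix}

\subsection{Failure of identification}

Until Section~5, $\bX_1,\dots,\bX_n$ are i.i.d.\ $N(0,\bSigma)$. An unknown mean can be removed by differencing pairs of observations. Fix $\kappa>1$ and $A>1$. Let $\cG$ be the set of covariance matrices with $\max_i\sigma_{ii}\le1$ for which there is a set $J$ such that
\begin{equation}
c/\kappa\le r_i\le\kappa c\quad(i\in J),\qquad r_i\le\delta\quad(i\notin J),\qquad \pi/A\le s_0/p\le A\pi ,
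\end{equation}
where $s_0=|J|$. Thus $\pi$ is the order of the proportion of pivotal variables. No sparsity or eigenvalue condition is imposed. Put
$$\rho=(\pi c+\delta)^{1/2},\qquad \theta=nc/\rho .$$
The following condition is in force throughout the paper.
\begin{description}
\item[(B1)] $1/p\le\delta=o(\min\{c,\pi\})$, \ $A\pi\le1/4$, \ and $\theta\to0$.
\end{description}

\begin{remark}
Under (B1), $p\to\infty$ and $\bSigma$ determines $J$ for large $n$. The quantity $\theta$ is the signal-to-noise ratio of one row. In a one-factor model with $\delta=o(\pi c)$, it is of the order of $n$ times a squared nonzero loading.
\end{remark}

\begin{theorem}\label{locate}
Under (B1),
$$\inf_{\hat J}\sup_{\bSigma\in\cG}E\frac{|\hat J\setminus J|+|J\setminus\hat J|}{s_0}\to1,\qquad
\liminf\ \inf_{\hat s}\sup_{\bSigma\in\cG}P(\hat s\ne s_0)\ge\frac12 .$$
\end{theorem}

So no selection rule improves on the empty set, and the exact count is out of reach. We therefore study the minimax relative error
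$$R(\cG)=\inf_{\hat s}\sup_{\bSigma\in\cG}E|\hat s/s_0-1| .$$

\subsection{A moment estimate of the number of pivotal variables}

For fixed integers $1\le k_0\le k_1$, define
\begin{equation}\label{approx}
\cE(k_0,k_1)=\min_{\alpha}\max_{1/\kappa\le x\le\kappa}\Big|1-\sum_{k=k_0}^{k_1}\alpha_kx^k\Big| ,
\end{equation}
and let $P(x)=\sum_k\alpha_kx^k$ be the minimizer. Set $\cE(k_0,k_1)=1$ if $k_1<k_0$. The constant estimate $2p\pi/(A+A^{-1})$ has relative error at most $e_A=(A^2-1)/(A^2+1)$, and we write
$$e(k_0,k_1)=\min\{\cE(k_0,k_1),e_A\}.$$
The extremal property of the Chebyshev polynomials $T_k$ gives
$$\cE(1,k)=1\Big/T_k\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big),$$
which decreases geometrically in $k$.

The sum $\sum_iP(r_i/c)$ approximates $s_0$, and it has an unbiased estimate even when no single $r_i$ can be estimated usefully. The procedure has three steps.
\begin{description}
\item[\emph{Step 1.}] With the first half of the sample, repeatedly remove the indices $i$ for which $\sum_j\sigma_{ij}^{2k}$ is so large, for some $k\le k_1$, that $i$ must be pivotal. The rule is given in the proof of Lemma~\ref{prune}. Let $I$ be the set that remains. If this step is omitted, $I=\{1,\dots,p\}$.
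\item[\emph{Step 2.}] Split the second half into $2k_1$ blocks of equal size, with uncentered sample covariance matrices $S^{(1)},\dots,S^{(2k_1)}$. For $k_0\le k\le k_1$ compute
\begin{equation}\label{Mhat}
\hat M_k=\frac1p\sum_{i\in I}\prod_{l=1}^k\frac{(S^{(2l-1)}S^{(2l)})_{ii}}{p}.
\end{equation}
\item[\emph{Step 3.}] Let $\hat s_0$ be the point of $[p\pi/A,Ap\pi]$ closest to $p-|I|+p\sum_{k=k_0}^{k_1}\alpha_kc^{-k}\hat M_k$.
\end{description}

Two ratios govern the use of the $k$th moment:
$$a_k=\frac{\delta^k}{\pi c^k},\qquad v_k=\frac{\sqrt\delta}{\pi\theta^k}.$$
The first measures contamination by non-pivotal rows and decreases in $k$. The second measures sampling noise and increases in $k$. The useful moments therefore form an interval. For the upper bound we need one of two further conditions.
\begin{description}
\item[(B2)] $\rho/(\pi\theta^{k_1})\to0$.
\item[(B3)] $n\theta/(\log p)^2\to\infty$.
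\end{description}

\begin{remark}\label{rem}
Condition (B2) follows from $v_{k_1}\to0$ if $\pi c=O(\delta)$. It also holds if $k_1=1$ and $\delta=O(\pi c)$, because $\rho/(\pi\theta)=\rho^2/(n\pi c)$.
\end{remark}

\begin{theorem}\label{upper}
Assume (B1), $a_{k_0}\to0$ and $v_{k_1}\to0$. Assume either (B2) with Step~1 omitted, or (B3) with Step~1 included. Then
$$\limsup\ \sup_{\bSigma\in\cG}E|\hat s_0/s_0-1|\le\cE(k_0,k_1),$$
and hence $\limsup R(\cG)\le e(k_0,k_1)$.
\end{theorem}

The ridge ratio criterion does not use the value of $c$. When Step~1 is omitted and the number of moments is even, the moment estimate can do without $c$, $\pi$ and $\delta$ at no cost. It still uses $\kappa$, $k_0$ and $k_1$.

\begin{proposition}\label{scalefree}
Assume (B1), (B2) and $a_{k_0}\to0$. Omit Step~1, and let $k_1-k_0+1$ be even. Put $\tilde s_0=p\sup_{y>0}\sum_k\alpha_k\hat M_ky^k$. Then for every $\epsilon>0$,
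$$\sup_{\bSigma\in\cG}P\{|\tilde s_0/s_0-1|>\cE(k_0,k_1)+\epsilon\}\to0 .$$
For $(k_0,k_1)=(1,2)$ and $\hat M_1,\hat M_2>0$, this estimate equals $\{1+\cE(1,2)\}\,p\hat M_1^2/\hat M_2$.
\end{proposition}

\subsection{The exact minimax error}

\begin{theorem}\label{lower}
Assume (B1), and let $k_0\ge1$ and $k_1\ge0$ be fixed. Suppose that $v_{k_1+1}\to\infty$, and that either $k_0=1$ or $a_{k_0-1}\to\infty$. Then $\liminf R(\cG)\ge e(k_0,k_1)$.
\end{theorem}

To describe the case of negligible non-pivotal rows, put
$$x_n=\frac{\log(\pi/\sqrt\delta)}{\log(1/\theta)} .$$

\begin{corollary}\label{cor}
(i) If the conditions of Theorems~\ref{upper} and~\ref{lower} both hold, then $R(\cG)\to e(k_0,k_1)$.

(ii) Assume (B1), (B3) and $\delta=o(\pi c)$. Then $R(\cG)\to0$ if and only if $x_n\to\infty$. If $x_n$ tends to a finite non-integer $x$, then $R(\cG)\to e(1,\lfloor x\rfloor)$.
\end{corollary}

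For example, let $\pi$ be constant, $c=n^{-\gamma}$ with $\gamma>2$, and $\delta=c/\log n$. If $\gamma/(\gamma-2)$ is not an integer, part (i) applies through (B2), with $k_0=1$ and $k_1=\lfloor\gamma/(\gamma-2)\rfloor$. For $\kappa=A=2$ and any $p\ge1/\delta$, the first limits are
\begin{center}
\begin{tabular}{c|cccc}
$\gamma$ & $(4,\infty)$ & $(3,4)$ & $(8/3,3)$ & $(5/2,8/3)$\\ \hline
$\lim R(\cG)$ & $3/5$ & $9/41$ & $27/365$ & $81/3281$
\end{tabular}
\end{center}
The first moment can also be the useless one. If $\pi=n^{-1.5}$, $c=n^{-3.4}$ and $\delta=n^{-4.4}$, then $R(\cG)\to e(2,3)$.

\section{Application to factor model}

Fix $K_0\ge1$. Let $\cF$ consist of the matrices $\bSigma=\bB\bB^T+\bSigma_u\in\cG$ with the following properties. The matrix $\bB$ has at most $K_0$ columns, its rows $\blb_i$ vanish for $i\notin J$, and $\lambda_{\max}(\bB^T\bB)\le K_0\lambda_{\min}(\bB^T\bB)$. Every row of the covariance matrix $\bSigma_u$ has energy at most $\delta$. This is the sparse factor model of Zhao, Zhao and Zhu (2014), with conditions patterned on their Proposition~1. Here Condition (B3) and Step~1 are unnecessary.

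\begin{theorem}\label{factor}
Assume (B1) and $\delta=o(\pi c)$. Then Theorem~\ref{locate} holds with $\cF$ in place of $\cG$. Moreover, $R(\cF)\to0$ if and only if $x_n\to\infty$. If $x_n$ tends to a finite non-integer $x$, then $R(\cF)\to e(1,\lfloor x\rfloor)$.
\end{theorem}

When $\|\bSigma_u\|$ is bounded we may take $\delta$ of order $1/p$. The condition $\delta=o(\pi c)$ then says that the eigenvalues of $\bB^T\bB$ are of larger order than $\sqrt p$. Under the conditions of the theorem, ratio-consistent counting is possible exactly when
$$n\|\blb_i\|^2=(s_0/\sqrt p)^{-o(1)}\qquad(i\in J).$$
In ultra-high dimension this allows loadings smaller than every power of $1/n$.

\section{Models with many weak factors}

\subsection{A polynomial barrier}

One might expect Corollary~\ref{cor}(ii) to hold without (B3), as it does for $\cF$. This is false. Write $\ell=\log(np)$.

\begin{theorem}\label{mask}
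Assume (B1), $\delta=O(\pi c)$ and $\log p=o(n)$. If, for a fixed integer $k\ge1$,
\begin{equation}\label{maskcond}
\theta^k(n^{3/2}\ell^4)^{k+1}\to0,
\end{equation}
then $\liminf R(\cG)\ge e(1,k)$. In particular:
\begin{itemize}
\item[(i)] if $\theta\le n^{-3/2-\epsilon}\ell^{-4}$ for a fixed $\epsilon>0$, then $\liminf R(\cG)>0$;
\item[(ii)] if $\theta n^3\ell^8\to0$ and $\delta=o(\pi c)$, then $R(\cG)\to e(1,1)$.
\end{itemize}
\end{theorem}

The matrices in the proof come from factor models with diagonal $\bSigma_u$ and zero loadings outside $J$. Every non-pivotal variable is independent of all other variables. The number of factors grows with $n$.

The idea is as follows. A vanishing fraction of the pivotal variables load on groups of $100n$ additional factors. The sample paths of each group span $R^n$, so a change in the distribution of these loadings can imitate a change in the loadings on the main factor. The imitation is distorted, because the sample covariance of the added factors is not isotropic. We use about $\log(np)$ loading scales and cancel the distortion by Richardson extrapolation. The required change depends on the realized factors, whereas a prior on $\bSigma$ may not. We overcome this by drawing the loading density from a Gaussian random field whose law is almost invariant under the change.

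\subsection{A comparison between locating and counting}

Let $\pi$ be constant, $\delta=1/p$ and $c=n^{-\gamma}$. Suppose that $\log p/\log n\to\infty$ and $\log p=n^{o(1)}$. Condition (A1) of Zhao, Zhao and Zhu (2014) requires $\gamma<1/4$. Here $\theta$ is of order $n^{1-\gamma/2}$, and our results give the following limiting minimax errors.
\begin{center}
\begin{tabular}{l|ccc}
 & locating $J$ & counting in $\cF$ & counting in $\cG$\\ \hline
$2<\gamma<4$ & $1$ & $0$ & $0$\\
$4\le\gamma\le5$ & $1$ & $0$ & not determined\\
$\gamma>5+3/k$ & $1$ & $0$ & at least $e(1,k)$\\
$\gamma>8$ & $1$ & $0$ & $e(1,1)$
\end{tabular}
\end{center}
If instead $\log p=n^a$ with $0<a<1/5$, ratio-consistent counting in $\cG$ is possible for $2<\gamma<4-4a$ and impossible for $\gamma>5+8a$. In both settings we do not determine the exact exponent at which it fails.

\section{Non-Gaussian observations}

Zhao, Zhao and Zhu (2014) assume only that each coordinate is sub-Gaussian. Counting without locating needs an assumption on the joint distribution. Under (B2), bounded kurtosis is enough.

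\begin{proposition}\label{nongauss}
(i) Under (B2), Theorem~\ref{upper} holds uniformly over the mean zero distributions with $\bSigma\in\cG$ and $E(v^T\bX)^4\le\Lambda(v^T\bSigma v)^2$ for all $v$, where $\Lambda$ is fixed.

(ii) Under (B1), the minimax relative error over the mean zero distributions with $\bSigma\in\cG$ and $\max_iE\exp(X_i^2/2)\le4$ tends to the trivial value $e_A$.
\end{proposition}

\section{Appendix}

\subsection{Upper bounds}

Put $\bar\rho=\|\bSigma\|_F/p$. Since $\bar\rho^2$ is the average energy, $\bar\rho\le C\rho$ on $\cG$. For a set $I$, let
$$M_k=\frac1p\sum_{i\in I}r_i^k,\qquad h_i=\frac1p\sum_{j\in I}\sigma_{ij}^{2k},\qquad
\omega_k(I)^2=\frac1{p^2}\sum_{i,j\in I}\sigma_{ij}^{2k}.$$
As $|\sigma_{ij}|\le1$, we have $h_i\le r_i$ and $\omega_k(I)\le\bar\rho\le1$.

\begin{lemma}\label{moments}
Let $I$ be fixed, and let $S^{(1)},\dots,S^{(2k)}$ come from independent blocks of $m$ observations. Define $\hat M_k$ by (\ref{Mhat}) and $\hat h_i=p^{-1}\sum_{j\in I}\prod_{l=1}^{2k}S^{(l)}_{ij}$. Then $E\hat M_k=M_k$, $E\hat h_i=h_i$, and
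\begin{align}
(E\hat M_k^2)^{1/(2k)}&\le(1+1/m)M_k^{1/k}+\bar\rho\,\omega_k(I)^{1/k}/m,\label{m1}\\
(E\hat h_i^2)^{1/(2k)}&\le(1+1/m)h_i^{1/k}+\omega_k(I)^{1/k}/m.\label{m2}
\end{align}
\end{lemma}

\begin{proof}
Unbiasedness follows from the independence of the blocks. For one block, Wick's formula gives
$$ES_{ai}S_{bj}=\sigma_{ai}\sigma_{bj}+(\sigma_{ab}\sigma_{ij}+\sigma_{aj}\sigma_{bi})/m .$$
Let $\xi_i$ and $\mu_i$ be the $i$th columns of $S/\sqrt p$ and $\bSigma/\sqrt p$, so that $\|\mu_i\|^2=r_i$. Then
$$E\xi_i\xi_j^T=\mu_i\mu_j^T+(\mu_j\mu_i^T+\sigma_{ij}\bSigma/p)/m .$$
If $\xi_i'$ comes from an independent block, it follows that
$$E(\xi_i^T\xi_i')(\xi_j^T\xi_j')=\|E\xi_i\xi_j^T\|_F^2\le\big\{(1+1/m)\sqrt{r_ir_j}+\bar\rho|\sigma_{ij}|/m\big\}^2 .$$
Also $E\hat M_k^2=p^{-2}\sum_{i,j\in I}\|E\xi_i\xi_j^T\|_F^{2k}$. Minkowski's inequality with exponent $2k$ gives (\ref{m1}). Likewise
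$$E\hat h_i^2=p^{-2}\sum_{j,j'\in I}\{(1+1/m)\sigma_{ij}\sigma_{ij'}+\sigma_{ii}\sigma_{jj'}/m\}^{2k},$$
and Minkowski's inequality gives (\ref{m2}).
\end{proof}

\begin{lemma}\label{prune}
Under (B1) and (B3), the first half of the sample yields a set $I$ such that, with probability tending to one uniformly over $\cG$,
$$J^c\subset I\qquad\text{and}\qquad\omega_k(I)\le C\big[\sqrt\delta+\pi\{(\log p)^2/n\}^k\big]\quad(1\le k\le k_1).$$
\end{lemma}

\begin{proof}
Start from $I=\{1,\dots,p\}$. For each $k\le k_1$ in turn we run $\lceil\log p\rceil$ rounds. Each round uses fresh data to form $\lceil10\log p\rceil$ independent copies of $(\hat h_i)_{i\in I}$. The block size $m$ can thus be taken of order $n/(\log p)^2$, and $m\to\infty$ by (B1) and (B3).

Fix $k$. A round starts with a number $u$ such that $\omega_k(I)\le u$; in the first round $u=1$. Put $\lambda=\delta+u/m^k$. Remove $i$ if more than half of the copies of $\hat h_i$ exceed $3^{k+1}\lambda$.

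Condition on the earlier rounds. If $i\notin J$, then $h_i\le\delta$, and (\ref{m2}) gives $E\hat h_i^2\le9^k\lambda^2$. So one copy exceeds the threshold with probability at most $1/9$. Next let $C_1>2\cdot3^{k+1}$ be a large constant and suppose that $h_i\ge C_1\lambda$. For large $n$,
$$E\hat h_i^2\le h_i^2(1+1/m+C_1^{-1/k})^{2k}\le(37/36)h_i^2 .$$
By Chebyshev's inequality, one copy falls below $h_i/2$ with probability at most $1/9$. By Hoeffding's inequality, the majority errs with probability at most $p^{-3}$ in either case. The probability of any error in any round therefore tends to zero.

If there is no error, only pivotal indices are removed, and every index in the new set $I'$ has $h_i\le C_1\lambda$. Treating $J^c$ and $J$ separately,
$$\omega_k(I')^2\le\delta+A\pi C_1\lambda\le(1+C_1)(\delta+A\pi u/m^k).$$
Let $u_*=2(1+C_1)(\sqrt\delta+A\pi/m^k)$, which lies in $[p^{-1/2},1]$ for large $n$. If $u\ge u_*$, the last display is at most $uu_*$. We start the next round with $\sqrt{uu_*}$ in place of $u$. After $j$ rounds the bound is $u_*^{1-2^{-j}}$, which is at most $2u_*$ for $j=\lceil\log p\rceil$. Later removals do not increase $\omega_k$.
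\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We claim that, with probability tending to one uniformly over $\cG$,
\begin{equation}\label{key}
J^c\subset I\quad\text{and}\quad\omega_k(I)=o(\pi\theta^k)\quad(k_0\le k\le k_1).
\end{equation}
Under (B2) this follows from $\omega_k(I)\le C\rho$. Under (B3) it follows from Lemma~\ref{prune} and $v_{k_1}\to0$. The loss is at most $A^2$, so we may condition on a set $I$ that satisfies (\ref{key}).

In Step~2 the block size $m$ is of order $n$. Hence $\bar\rho\,\omega_k(I)^{1/k}/m=o(\pi^{1/k}c)$. Since $a_k\le a_{k_0}\to0$, we also have $M_k\le C\pi c^k$. Now (\ref{m1}) gives $\mathrm{var}(\hat M_k)=o(\pi^2c^{2k})$. So the estimate before projection has standard deviation $o(p\pi)$. Its bias is
$$\sum_{i\in I\cap J}\{P(r_i/c)-1\}+\sum_{i\notin J}P(r_i/c),$$
which is at most $s_0\cE(k_0,k_1)+Cp\pi a_{k_0}$ in absolute value. Projection does not increase the error.
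\end{proof}

\begin{proof}[Proof of Proposition~\ref{scalefree}]
Write $q=k_1-k_0+1$ and $\cE=\cE(k_0,k_1)\in(0,1)$. The monomials in (\ref{approx}) form a Haar system on $[1/\kappa,\kappa]$. By Chebyshev's alternation theorem, $P$ takes the values $1\pm\cE$ alternately at points $t_0<\dots<t_q$ of this interval. The polynomial $P'(x)/x^{k_0-1}$ is nonzero, has degree at most $q-1$, and vanishes at $t_1,\dots,t_{q-1}$. So it has degree $q-1$, these zeros are simple, and there are no others. As $P(0)=0<P(t_0)$, the points $t_1,t_3,\dots,t_{q-1}$ are the local maxima of $P$ on $(0,\infty)$. Hence $\alpha_{k_1}<0$ and $\sup_{x>0}P(x)=1+\cE$.

By the preceding proof, $p\hat M_k=(1+\eta_k)\sum_{i\in J}r_i^k$, where $\eta_k\to0$ in probability uniformly over $\cG$. Thus $\tilde s_0=\sup_y\sum_{i\in J}P_\eta(yr_i)$ with $P_\eta(x)=\sum_k\alpha_k(1+\eta_k)x^k$. Because $\alpha_{k_1}<0$, we have $\sup_{x>0}P_\eta(x)\to1+\cE$ as $\eta\to0$. This bounds $\tilde s_0$ from above, and the choice $y=1/c$ bounds it from below. The last assertion follows by maximizing a quadratic.
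\end{proof}

\subsection{Lower bounds with one common factor}

\begin{lemma}\label{fuzzy}
Suppose that under each of two priors, indexed by $h=0,1$, the parameter lies in the class considered with probability tending to one, and $s_0/(p\pi)\to W_h$ in probability, where $W_0<W_1$. If the total variation distance between the two marginal laws of the data tends to zero, then the minimax relative error has lower limit at least $(W_1-W_0)/(W_1+W_0)$.
\end{lemma}

\begin{proof}
We may assume that $T=\hat s/(p\pi)\in[1/A,A]$. If $\hat s$ has maximal risk $R$, then $E_h|T-W_h|\le W_hR+o(1)$. Since $T$ is bounded,
\[W_1-W_0\le E_0|T-W_0|+E_0|T-W_1|\le(W_0+W_1)R+o(1).\qedhere\]
\end{proof}

\begin{lemma}\label{dual}
Let $0<e'<e(k_0,k_1)$. There are $\kappa'\in(1,\kappa)$ and positive measures $\mu_0,\mu_1$ on $[1/\kappa',\kappa']$ with equal moments of orders $k_0\le k\le k_1$, whose masses $W_0,W_1\in(1/A,A)$ satisfy $(W_1-W_0)/(W_1+W_0)=e'$.
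\end{lemma}

\begin{proof}
For some $\kappa'\in(1,\kappa)$, the approximation error $\cE'$ on $[1/\kappa',\kappa']$ exceeds $e'$. Otherwise the minimizers, which are bounded on a fixed interval, would have a limit point as $\kappa'\uparrow\kappa$ with error at most $e'$ on $[1/\kappa,\kappa]$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\eta=\eta^+-\eta^-$ on $[1/\kappa',\kappa']$ with $\|\eta\|_1=1$ and total mass $\cE'$ that annihilates $x^k$ for $k_0\le k\le k_1$. Put $\mu_1=\lambda(\eta^++u|\eta|)$ and $\mu_0=\lambda(\eta^-+u|\eta|)$. Choose $u>0$ with $\cE'/(1+2u)=e'$, and $\lambda>0$ with $W_0W_1=1$. Then $W_1^2=(1+e')/(1-e')<A^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix $e'<e(k_0,k_1)$ and take $\mu_0,\mu_1$ from Lemma~\ref{dual}.

\emph{Laws of the energies.} Let $q=\max(k_1,1)$ and $y_j=j\delta/(4q)$ for $1\le j\le q$. Define a probability measure $\nu_h$ as the sum of three parts: $\pi$ times the image of $\mu_h$ under $x\mapsto cx$; a mass $1/(4q)+hz_j$ at each $y_j$; and the remaining mass at $0$. Put $l=\min(k_0-1,k_1)$. If $l=0$, let $z=0$. Otherwise let $z$ solve the Vandermonde system
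$$\sum_{j=1}^qz_jy_j^k=-\pi c^k\int x^k\,d(\mu_1-\mu_0),\qquad1\le k\le k_1 .$$
The right side vanishes for $k>l$. Dividing equation $k$ by $\delta^k$ shows that $|z_j|\le C\pi(c/\delta)^l=C/a_l\to0$. So $\nu_h$ is a probability measure for large $n$, and
\begin{equation}\label{match}
\int x^j\,d(\nu_1-\nu_0)=0\quad(j\le k_1),\qquad\Big|\int x^j\,d(\nu_1-\nu_0)\Big|\le C\pi(\kappa c)^j\quad(j>k_1).
\end{equation}
The mean $m_h$ of $\nu_h$ is of exact order $\rho^2$. If $k_0=1$ and $\delta=O(\pi c)$, all this remains true when the masses at the $y_j$ are moved to $0$. We call that the \emph{reduced version}.

\emph{The priors.} Form $N=\lfloor p/d\rfloor$ groups of $d=\lfloor p\delta\rfloor$ variables. Then $N$ is of order $1/\delta$ and $Nd/p\to1$. Draw $x_1,\dots,x_N$ independently from $\nu_h$. Put $b_g=\pm(x_g/\sqrt{m_h})^{1/2}$ with independent fair signs, so that $b_g^2\le C\theta/n$. For $i$ in group $g$, let
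$$X_i=b_gf+u_g+\varepsilon_i ,$$
where $f\sim N(0,1)$ and $u_g,\varepsilon_i\sim N(0,1/8)$ are independent. For the leftover variables let $X_i=\varepsilon_i$. Then $\bSigma=bb^T+\bSigma_u$, where $b\in R^p$ is the loading vector. The variances are at most $1$ for large $n$, and each row of $\bSigma_u$ has energy at most $\delta/16$.

A row of $bb^T$ in group $g$ has energy $x_gV$, where $V=d\sum_{g'}x_{g'}/(pm_h)$. We have $EV\to1$ and
$$\mathrm{var}(V)\le C\delta(\pi c^2+\delta^2)/\rho^4\le C(\delta/\pi+\delta)\to0 .$$
By the triangle inequality, $|\sqrt{r_i}-\sqrt{x_gV}|\le\sqrt\delta/4$. Hence, with probability tending to one, all groups with $x_g\le\delta/4$ have energies at most $\delta$, and all other groups have energies in $[c/\kappa,\kappa c]$. Since $N\pi\to\infty$, also $s_0/(p\pi)\to W_h$ in probability. So $\bSigma\in\cG$ with probability tending to one. In the reduced version the same is true of $\cF$.

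\emph{The distance.} By (\ref{match}), $E_1b_g^{2j}=E_0b_g^{2j}$ for $j\le k_1$. For $j>k_1$,
\begin{align*}
|E_1b_g^{2j}-E_0b_g^{2j}|&\le m_1^{-j/2}\Big|\int x^j\,d(\nu_1-\nu_0)\Big|+|m_1^{-j/2}-m_0^{-j/2}|\,(\kappa c)^{j-1}m_0\\
&\le\pi(C\theta/n)^j ,
\end{align*}
where we used $|m_1-m_0|\le C\pi c$.

Now let $f$ and $u_g$ denote the vectors of the $n$ realized values. Reveal $f$ and all the vectors $Y_g=b_gf+u_g$; the data can be simulated from them. Condition on $f$ with $0<\|f\|^2\le2n$, an event of probability tending to one. The statistics $U_g=\sqrt8\,Y_g^Tf/\|f\|$ are sufficient. They are i.i.d.\ with the mixture density $q_h$ of $N(\zeta,1)$, where $\zeta=\sqrt8\|f\|b_g$ is symmetric and $\zeta^2\le C\theta$. Let $\phi$ be the standard normal density. Symmetry gives $q_h\ge e^{-C\theta}\phi$. Expanding $q_h/\phi$ in Hermite polynomials,
$$\int\frac{(q_1-q_0)^2}{q_0}\le e^{C\theta}\sum_{j>k_1}\frac{(E_1\zeta^{2j}-E_0\zeta^{2j})^2}{(2j)!}\le C\pi^2\theta^{2k_1+2}.$$
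The Kullback--Leibler divergence between the $N$-fold products is therefore at most $C/v_{k_1+1}^2\to0$. Apply Pinsker's inequality and Lemma~\ref{fuzzy}, and let $e'\uparrow e(k_0,k_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{locate}]
Use the prior above with a single law $\nu$ that has mass $\pi$ at $c$, mass $1/4$ at $\delta/4$, and the rest at $0$. Let $J^*$ be the union of the groups with $x_g=c$. As before, there is an event of probability tending to one on which $\bSigma\in\cG$, $J=J^*$ and $|J^*|=(1+o(1))p\pi$.

Given $f$ with $0<\|f\|^2\le2n$ and all the $Y_g$, the posterior law of $x_g$ depends only on $U_g$. Let $q^+$ and $q^-$ be the densities of $U_g$ given $x_g=c$ and $x_g\ne c$. Then $\|q^+-\phi\|_1\le C\sqrt\theta$, and $(1-\pi)q^-\ge\pi\phi$ for large $n$. So any rule misclassifies each grouped variable with conditional probability at least
$$\int\min\{\pi q^+,(1-\pi)q^-\}\ge\pi\int\min(q^+,\phi)=\pi(1-o(1)).$$
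The expected number of errors relative to $J^*$ is thus at least $(1-o(1))p\pi$. We may assume that $|\hat J|\le2Ap\pi$, since a larger set is worse than the empty set throughout $\cG$. As $E|J^*|^2\le C(p\pi)^2$, the Cauchy--Schwarz inequality shows that the exceptional event contributes $o(p\pi)$. This proves the first lower bound, and $\hat J=\emptyset$ attains it.

For the second assertion, fix $x_2,\dots,x_N$ and the signs so that both $x_1=0$ and $x_1=c$ give matrices in $\cG$. This is possible for large $n$, since changing $x_1$ changes $V$ by $o(1)$. The two values of $s_0$ differ by $d$. The two laws of the data are within total variation distance $C\sqrt\theta+o(1)$, because only the law of $U_1$ changes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) is immediate. In part (ii), $a_1\to0$ and $v_k=\theta^{x_n-k}$. Also $v_1\to0$ by Remark~\ref{rem}, so $x_n>1$ for large $n$. If $x_n\to x$, apply (i) with $k_0=1$ and $k_1=\lfloor x\rfloor$. If $x_n\to\infty$, Theorem~\ref{upper} applies for every $k_1$, and $\cE(1,k_1)\to0$ as $k_1\to\infty$. Otherwise $x_n\le k$ along a subsequence, for some integer $k$. Along it $v_{k+1}\to\infty$, and Theorem~\ref{lower} gives the lower bound $e(1,k)>0$.
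\end{proof}

\begin{proof}[Proof of Theorem~\ref{factor}]
The lower bounds follow from the proofs above with the reduced version of the priors. For the upper bounds it suffices to verify (\ref{key}) for $I=\{1,\dots,p\}$ when $v_k\to0$.

Since $\delta=o(c)$, each $i\in J$ satisfies $c/(2\kappa)\le\blb_i^T\bB^T\bB\blb_i/p\le2\kappa c$ for large $n$. Summing over $J$ shows that $\|\bB^T\bB\|_F^2$ is of exact order $p^2\pi c$. All eigenvalues of $\bB^T\bB$ are then of exact order $p\sqrt{\pi c}$. So $\|\blb_i\|^2$ is of exact order $\sqrt{c/\pi}$, which is that of $\theta/n$. The entries of $\bSigma_u$ are at most $1$ in absolute value. Therefore
\[\omega_k(I)^2\le C\{\delta+\pi^2(\theta/n)^{2k}\}=o(\pi^2\theta^{2k}).\qedhere\]
\end{proof}

\subsection{The lower bound with many factors}

Let $\phi_V$ denote the density of $N(0,V)$ on $R^n$.

\begin{lemma}\label{extrap}
Let $\tau_l=l^2/(10L^2\sqrt n)$ for $1\le l\le L$. There are numbers $\lambda_l$ with $|\lambda_l|\le2$ such that, for every symmetric $n\times n$ matrix $H$ with $\|H\|\le1/2$,
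$$\Big\|\sum_{l=1}^L\lambda_l\phi_{I_n+\tau_lH}-\phi_{I_n}\Big\|_1\le5L\,10^{-L}.$$
\end{lemma}

\begin{proof}
Take the Lagrange weights
$$\lambda_l=\prod_{j\le L,\ j\ne l}\frac{j^2}{j^2-l^2}=\frac{2(-1)^{l-1}(L!)^2}{(L-l)!\,(L+l)!}.$$
They satisfy $|\lambda_l|\le2$, and $\sum_l\lambda_lQ(\tau_l)=Q(0)$ for every polynomial $Q$ of degree less than $L$.

Consider the univariate normal density with complex variance $1+u$, where $|u|\le1/2$. Its $L^1$ norm is
$$\{|1+u|/\mathrm{Re}(1+u)\}^{1/2}\le(1+4|u|^2)^{1/4}\le e^{|u|^2}.$$
After diagonalizing $H$, we see that $\phi_{I_n+zH}$ is analytic in $z$ near the disc $|z|\le n^{-1/2}$, with $L^1$ norm at most $e^{1/4}<2$ on that disc. By Cauchy's formula, its $j$th Taylor coefficient has $L^1$ norm at most $2n^{j/2}$. In the weighted sum, the terms with $1\le j<L$ cancel. Since $\tau_l\sqrt n\le1/10$, the remaining terms contribute at most $4L\sum_{j\ge L}10^{-j}$.
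\end{proof}

\begin{proof}[Proof of Theorem~\ref{mask}]
We construct $Y=2X$. Fix $e'<e(1,k)$, and take the reduced versions of $\nu_0,\nu_1$ with $k_0=1$ and $k_1=k$. They have a common mean $m_0$. Let $\Gamma_h$ be the law of $\pm2(x/\sqrt{m_0})^{1/2}$, with $x\sim\nu_h$ and a fair sign. Let $b_*=2(c/\sqrt{m_0})^{1/2}$. The signed measure $\Delta=\Gamma_1-\Gamma_0$ annihilates all polynomials of degree at most $2k+1$. It has $\|\Delta\|_1\le C\pi$, and $(b-b_*)^2\le C\theta/n$ on its support. Set
$$K=100n,\qquad L=\lceil\ell\rceil,\qquad N=\lceil\ell/\theta^2\rceil,\qquad w=\pi/\ell .$$
Since $\theta^2\ge n^2c/C\ge n^2/(Cp)$ and $\ell=o(n)$, we have $N\le p$ for large $n$. Take $\tau_l$ and $\lambda_l$ from Lemma~\ref{extrap}.

\emph{Step 1: random fields.} Let $\gamma_K$ be the standard Gaussian measure on $R^K$, and let $\psi_\alpha$ be its orthonormal Hermite polynomials, indexed by multi-indices $\alpha$. For $a\le N$ and $l\le L$ put
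$$Z_{al}=\ell^{-1}\sum_{\alpha\ne0}K^{-|\alpha|/2}\xi_{al\alpha}\psi_\alpha ,$$
where the $\xi_{al\alpha}$ are i.i.d.\ $N(0,1)$. Because $\sum_\alpha K^{-|\alpha|}=(1-1/K)^{-K}\le4$, the series converges in $L^2(\gamma_K)$ and $E\int Z_{al}^2\,d\gamma_K\le4/\ell^2$. Mehler's formula gives
$$\sum_\alpha K^{-|\alpha|}\psi_\alpha(y)^2=(1-K^{-2})^{-K/2}\exp\{\|y\|^2/(K+1)\}.$$
So for $\|y\|^2\le4K$, the variable $Z_{al}(y)$ is centered normal with variance at most $C/\ell^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{clip}
E\int|1+Z_{al}|\,1\{|Z_{al}|>1\}\,d\gamma_K\le C(e^{-\ell^2/C}+e^{-K/C})^{1/2}=o(1/p).
\end{equation}

\emph{Step 2: the priors.} Let $f$, the $\varepsilon_i$, and the vectors $g_1,\dots,g_N\in R^K$ be independent and standard normal. Under prior $h$, first draw $Z=(Z_{al})$. Then specify the $p$ variables independently as follows.

With probability $1-2w$, draw $b_i\sim\Gamma_h$ and set $Y_i=b_if+\varepsilon_i$. With probability $2w$, variable $i$ is a \emph{candidate}. A candidate draws $(a,l)$ uniformly and $y_i\sim\gamma_K$. It is accepted with probability $\frac12\{1+Z_{al}(y_i)\}1\{|Z_{al}(y_i)|\le1\}$, and then
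$$Y_i=b_*f+\sqrt{\tau_l/K}\,y_i^Tg_a+\sqrt{1-\tau_l}\,\varepsilon_i .$$
A rejected candidate has $Y_i=\varepsilon_i$. These choices determine $\bSigma$. The $n$ observations use independent copies of $(f,g_a,\varepsilon_i)$.

\emph{Step 3: the priors concentrate on $\cG$.} By Gaussian and binomial tail bounds, the following hold with probability tending to one. All candidates have $\|y_i\|^2\le4K$. All pairs of distinct candidates have $(y_i^Ty_j)^2\le24K\ell$. Each value of $a$ is drawn by at most $C(pw/N+\ell)$ candidates.

On this event $\sigma_{ii}\le1$ for large $n$. Subtract from $\bSigma$ the rank one part due to $f$. In what remains, the row of an accepted candidate has energy at most
$$\frac Cp+\frac{C\ell}{n^2}\Big(\frac wN+\frac\ell p\Big)\le\frac Cp+\frac{C\pi\theta^2}{n^2\ell}=o(c),$$
since $\pi\theta^2/n^2\le c$. Every other row has energy $1/(16p)\le\delta$. The candidates number $o_p(p\pi)$, and $p\pi\to\infty$. Hence the rank one part gives energy $(1+o_p(1))x$ to a variable whose loading corresponds to $x$, with a common factor $1+o_p(1)$. Here $x=0$ or $c/\kappa'\le x\le\kappa'c$, and $x=c$ for accepted candidates. Thus $\bSigma\in\cG$ with probability tending to one, and $s_0/(p\pi)\to W_h$ in probability.

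\emph{Step 4: the law of one column.} From now on $f\in R^n$ and $G_a\in R^{n\times K}$ contain the $n$ realized values of the factors. Put $H_a=G_aG_a^T/K-I_n$. The singular values of $G_a$ lie within $\sqrt n+t$ of $\sqrt K$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2011, Corollary 5.35). Take $t=\sqrt n$ and recall that $\log N=o(n)$. With probability tending to one,
\begin{equation}\label{good}
\|f\|^2\le2n\qquad\text{and}\qquad\max_a\|H_a\|\le1/2 .
\end{equation}
Condition on factors that satisfy (\ref{good}). There are then vectors $\eta_a\in R^K$ with $G_a\eta_a=f$ and $\|\eta_a\|\le1$.

Given also $Z$, the $p$ columns of the $n\times p$ data matrix are i.i.d. Call their density $Q_h(Z)$. Let $F_{al}(y)$ be the density of $N(b_*f+\sqrt{\tau_l/K}\,G_ay,\ (1-\tau_l)I_n)$, and define
$$Q_h^*(Z)=(1-2w)\int\phi_{I_n}(\cdot-bf)\,d\Gamma_h(b)+\frac w{NL}\sum_{a,l}\int(1+Z_{al})F_{al}\,d\gamma_K+w\phi_{I_n}.$$
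Since $\int Z_{al}\,d\gamma_K=0$, this is the formula for $Q_h(Z)$ with the indicator deleted from the acceptance probability. So (\ref{clip}) gives
\begin{equation}\label{ideal}
E\|Q_h(Z)-Q_h^*(Z)\|_1=o(1/p).
\end{equation}

\emph{Step 5: a shift of the fields imitates the change of prior.} Put $z_{al}(b)=(b-b_*)\sqrt{K/\tau_l}\,\eta_a$ and
$$D_{al}(y)=\frac{(1-2w)L\lambda_l}{w}\int\exp\{z_{al}(b)^Ty-\|z_{al}(b)\|^2/2\}\,d\Delta(b).$$
The exponential is the density of $N(z_{al}(b),I_K)$ with respect to $\gamma_K$. The average of $F_{al}(y)$ under this law is the density of $N(bf,I_n+\tau_lH_a)$. Therefore
$$Q_0^*(Z+D)-Q_1^*(Z)=\frac{1-2w}N\sum_a\int\Big\{\sum_l\lambda_l\phi_{I_n+\tau_lH_a}-\phi_{I_n}\Big\}(\cdot-bf)\,d\Delta(b).$$
By Lemma~\ref{extrap}, for every $Z$,
\begin{equation}\label{cancel}
\|Q_0^*(Z+D)-Q_1^*(Z)\|_1\le CL\,10^{-L}=o(1/p).
\end{equation}

\emph{Step 6: the shift is small.} We use the identities
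$$\exp(z^Ty-\|z\|^2/2)=\sum_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}\psi_\alpha(y),\qquad\sum_{|\alpha|=j}\frac{z^{2\alpha}}{\alpha!}=\frac{\|z\|^{2j}}{j!}.$$
They show that $D_{al}$ has no Hermite terms of degree below $2k+2$. Replacing $Z$ by $Z+D$ translates the sequence $(\xi_{al\alpha})$ by a vector of squared length
$$\sum_{a,l}\ell^2\Big\{\frac{(1-2w)L\lambda_l}w\Big\}^2\sum_{j\ge2k+2}\frac1{j!}\Big(\frac{K^2\|\eta_a\|^2}{\tau_l}\Big)^j\Big\{\int(b-b_*)^j\,d\Delta(b)\Big\}^2 .$$
The $j$th term of the inner sum is at most $C\pi^2(C\theta n^{3/2}\ell^2)^j/j!$, and $\theta n^{3/2}\ell^2\to0$ by (\ref{maskcond}). The squared length is thus at most
$$C\ell^8\theta^{-2}(\theta n^{3/2}\ell^2)^{2k+2}\le C\{\theta^k(n^{3/2}\ell^4)^{k+1}\}^2\to0 .$$
The Kullback--Leibler divergence of a translated standard Gaussian sequence is half the squared length of the translation. So the laws of $Z+D$ and $Z$ are at total variation distance $o(1)$.

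\emph{Step 7: conclusion.} Given the factors, we can therefore couple fields $Z^0$ and $Z^1$, each with the law of $Z$, so that $Z^0=Z^1+D$ with probability $1-o(1)$. Use $Z^h$ under prior $h$. The distance between $p$-fold product densities is at most $p$ times the distance between their factors. By (\ref{ideal}) and (\ref{cancel}), the two conditional laws of the data are at total variation distance $o(1)$, uniformly on (\ref{good}). The factors have the same law under both priors, so the same holds for the marginal laws. Apply Lemma~\ref{fuzzy} and let $e'\uparrow e(1,k)$.

In case (i), (\ref{maskcond}) holds for a large fixed $k$, because $\ell\le n$ eventually. In case (ii) it holds for $k=1$, and Theorem~\ref{upper} with Remark~\ref{rem} gives the matching upper bound.
\end{proof}

\subsection{Non-Gaussian observations}

\begin{proof}[Proof of Proposition~\ref{nongauss}]
(i) In the notation of Lemma~\ref{moments},
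$$E\xi_i\xi_j^T=(1-1/m)\mu_i\mu_j^T+V_{ij}/m,\qquad V_{ij}=E(X_iX_j\bX\bX^T)/p .$$
Let $\bX'$ be an independent copy of $\bX$, and put $U=\bX^T\bX'/p$. Apply the kurtosis bound to $\bX'$, and then to $\bX$ along the eigenvectors of $\bSigma$. With Minkowski's inequality this gives
$$EU^4\le\Lambda E(\bX^T\bSigma\bX)^2/p^4\le\Lambda^2\bar\rho^4 .$$
Now $\|V_{ij}\|_F^2=E(X_iX_jX_i'X_j'U^2)$. This is at most $E(X_i^2X_j^2)(EU^4)^{1/2}\le\Lambda^2\bar\rho^2$, and its average over $i,j$ equals $EU^4$. Hence $p^{-2}\sum_{i,j}\|V_{ij}\|_F^{2k}\le\Lambda^{2k}\bar\rho^{2k+2}$, and
$$(E\hat M_k^2)^{1/(2k)}\le M_k^{1/k}+\Lambda\bar\rho^{1+1/k}/m .$$
This replaces (\ref{m1}) in the proof of Theorem~\ref{upper}.

(ii) Take $J$ of size $\lceil p\pi/A\rceil$ or $\lfloor Ap\pi\rfloor$. Put $x_i=c$ for $i\in J$ and $x_i=\delta/4$ otherwise, and let $\bar x$ be the average of the $x_i$. Then $\epsilon=c/\sqrt{\bar x}\le C\theta/n$. Let $f$ equal $1$ and $-1$ with probability $\epsilon/2$ each, and $0$ otherwise. Set $X_i=\sqrt{x_i/c}\,f+\varepsilon_i/2$, with independent standard normal $\varepsilon_i$. Then $E\exp(X_i^2/2)\le\sqrt2\exp(1)<4$. Row $i$ of the rank one part of $\bSigma$ has energy $x_i$, so $\bSigma\in\cG$ for large $n$. With probability at least $1-C\theta$, all $n$ values of $f$ vanish, and on this event the law of the data does not depend on $J$. Lemma~\ref{fuzzy} gives the lower bound $e_A$, which the constant estimate attains.
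\end{proof}

\section*{References}
\begin{description}
\item Bailey, N., Kapetanios, G. and Pesaran, M. H. (2021). Measurement of factor strength: theory and practice. {\it Journal of Applied Econometrics}, {\bf 36}, 587--613.
\item Brennan, J., Korlakai Vinayak, R. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. {\it International Conference on Machine Learning}. arXiv:2002.07297.
\item Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. {\it Annals of Statistics}, {\bf 35}, 2421--2449.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Annals of Statistics}, {\bf 39}, 1012--1041.
\item Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. {\it Annals of Statistics}, {\bf 47}, 93--126.
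\item Hero, A. and Rajaratnam, B. (2012). Hub discovery in partial correlation graphs. {\it IEEE Transactions on Information Theory}, {\bf 58}, 6064--6078.
\item Jeng, X. J. (2021). Estimating the proportion of signal variables under arbitrary covariance dependence. arXiv:2102.09053.
\item Kapetanios, G., Pesaran, M. H. and Reese, S. (2021). Detection of units with pervasive effects in large panel data models. {\it Journal of Econometrics}, {\bf 221}, 510--541.
\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. {\it Annals of Statistics}, {\bf 45}, 2218--2247.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probability Theory and Related Fields}, {\bf 113}, 221--253.
\item Vershynin, R. (2011). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Annals of Statistics}, {\bf 47}, 857--883.
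\item Zhao, J., Zhao, H. and Zhu, L. (2014). Estimation for ultra-high dimensional factor model: a pivotal variable detection-based approach. arXiv:1409.5732.
\end{description}

\end{document}
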